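# Minimax Learning Rates with High Confidence for Multi-pass Stochastic Gradient Descent with Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-pass stochastic gradient descent (SGD) with a clippable convex loss is known to learn in a reproducing kernel Hilbert space at the rate $n^{-\min\{r,r_q\}}\log^{3/2}(n/\delta)$ with confidence $1-\delta$. The exponent $r$ is determined by approximation, capacity and variance conditions. The exponent $r_q$ comes from the growth of the loss and can be much smaller. In this paper we remove both $r_q$ and the logarithm. Under the same assumptions, plain SGD attains the rate $n^{-r}$ in expectation. If the conditional risk is coercive, as for the usual regression losses, then one run of SGD with truncated derivatives, preceded by a polynomial-time screening of the inputs, attains $O(n^{-r})$ with probability $1-O(e^{-n^{\omega}})$ for an explicit $\omega>0$. We show that $n^{-r}$ is minimax optimal for all values of the three exponents, and that an unmodified run cannot beat $r_q$ at high confidence. The screening rests on a determinant argument which limits the influence of rare examples without identifying them.

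**Keywords:** stochastic gradient descent, learning theory, minimax rates, high-probability bounds

## 1. Introduction

### 1.1 Background

SGD is usually run for several passes over a training sample, and its stopping time acts as a regularization parameter. For general convex losses, Lei, Hu and Tang (2021) showed that early-stopped SGD matches, up to a logarithm, the classical rates of Tikhonov regularization (Steinwart and Christmann, 2008, Chapter 7).

Their main theorem has two cases. In the first, the rate improves as the hypothesis space gets smaller and the noise gets milder. In the second, which arises for targets that are hard to approximate, neither property helps, and the rate is set by the growth of the loss at infinity. They ask whether this growth condition is necessary (their Remark 3). They also ask whether the rates hold for the last iterate, or after a single pass with a large stepsize (their Section 3.3).

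### 1.2 Main Contributions

We show that the exponent $r$ of the first case is the correct one in both cases.

- **Plain SGD.** Under the assumptions of Lei, Hu and Tang, the expected excess risk is $O(n^{-r})$. This holds for their averaged iterate and, with fewer steps, for the last iterate (Theorem 1). A standard validation step gives $O((\log(6/\delta)/n)^{r})$ with probability $1-\delta$ (Corollary 2).
- **One run at high confidence.** Under a coercivity condition, screened SGD has excess risk at most $Cn^{-r}$ with probability $1-\delta$, where $C$ does not depend on $\delta$, as long as $\log(1/\delta)$ is below a power of $n$ (Theorem 4). No upper growth or self-bounding condition is needed.
- **Lower bounds.** No estimator beats $n^{-r}$ (Theorem 6). An unmodified run cannot beat the second-case exponent at high confidence (Proposition 7). The number of steps used for the last iterate is optimal for SGD with bounded non-increasing stepsizes, so one pass is not enough (Proposition 8).

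**Organization of the paper.** Section 2 states the results and Section 3 relates them to earlier work. Section 4 sets up the common tools. Sections 5 and 6 prove the bounds in expectation and with high probability, and Section 7 concludes. The appendices contain concentration inequalities and the proofs of the lower bounds.

## 2. Problem Formulation and Main Results

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent draws from a distribution $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq[-b,b]$. We write $P$ and $P_n$ for population and sample means. Let $\mathcal W$ be a separable reproducing kernel Hilbert space with measurable kernel $K$, feature map $\Phi$ and $\kappa^2=\sup_xK(x,x)<\infty$. Put $h_w(x)=\langle w,\Phi(x)\rangle$.

The loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R_+$ is convex in its first argument, and $\ell'$ is a measurable choice of subgradient. As in Lei, Hu and Tang (2021), on $[-b,b]$ every $\ell(\cdot,y)$ is bounded by $M$ and is $L$-Lipschitz. The population and empirical risks are $\mathcal E$ and $\mathcal E_{\mathbf z}$, and $h_\rho$ minimizes $\mathcal E$ over all measurable functions. A hat denotes clipping to $[-b,b]$. We study
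$$\mathcal R(w)=\mathcal E(\hat h_w)-\mathcal E(h_\rho).$$

SGD starts at $w_1=0$, draws independent uniform indices $j_t\in\{1,\dots,n\}$, and sets
$$w_{t+1}=w_t-\eta_t\,\ell'(h_{w_t}(x_{j_t}),y_{j_t})\,\Phi(x_{j_t}).\tag{2.1}$$

The following five assumptions are those of Lei, Hu and Tang.

**Assumption 1** *There are $\widetilde A>0$ and $\widetilde B\ge0$ with $|\ell'(a,y)|^2\le\widetilde A\ell(a,y)+\widetilde B$ for all $a,y$. We put $A=\kappa^2\widetilde A$ and $B=\kappa^2\widetilde B$.*

**Assumption 2** *For some $\alpha\in(0,1]$ and all $\lambda>0$,*
$$\mathcal D(\lambda):=\min_{w\in\mathcal W}\{\mathcal E(h_w)-\mathcal E(h_\rho)+\lambda\|w\|^2\}\le c_\alpha\lambda^\alpha .$$

**Assumption 3** *For all $a,y$ we have $\ell(\hat a,y)\le\ell(a,y)$. We may therefore take $|h_\rho|\le b$.*

**Assumption 4** *Let $\mathcal N_2(s)$ be the covering number at radius $s$ of $\{h_w:\|w\|\le1\}$ in the empirical $L^2$ norm. For some $\zeta\in(0,2)$, all sample sizes and all $s>0$, we have $\mathbb E\log\mathcal N_2(s)\le c_\zeta s^{-\zeta}$.*

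**Assumption 5** *For some $\beta\in(0,1]$ and all $h:\mathcal X\to[-b,b]$,*
$$\mathbb E\big[(\ell(h(x),y)-\ell(h_\rho(x),y))^2\big]\le c_\beta(\mathcal E(h)-\mathcal E(h_\rho))^\beta .$$

Define
$$p=\frac\zeta2,\qquad \frac1r=2-\beta+p\Big(\beta-1+\frac1\alpha\Big),\qquad r_q=\frac{2\alpha}{2\alpha+q(1-\alpha)}.\tag{2.2}$$
Then $\alpha/(1+\alpha)<r<1/(2-\beta)$. Suppose that $\ell(a,y)\le c_q(|a|^q+1)$ with $q\in[1,2]$. In this notation, Theorem 8 of Lei, Hu and Tang states that, with probability $1-\delta$, a weighted average $\bar w_T$ of the iterates satisfies
$$\mathcal R(\bar w_T)=O\big(n^{-\min\{r,r_q\}}\log^{3/2}(n/\delta)\big).\tag{2.3}$$

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $\kappa,M,L$, on the parameters in the assumptions in force and, for schedule (a) below, on $\theta$ and $\eta_1$.

### 2.1 Learning Rates in Expectation

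**Theorem 1** *Let Assumptions 1–5 hold, and run (2.1) in one of two ways.*

*(a) Take $\eta_t=\eta_1t^{-\theta}$ with $\theta\in(1/2,1)$ and $\eta_1\le1/A$. Let $T=\lceil n^{r/(\alpha(1-\theta))}\rceil$ and $w_{\rm out}=\sum_{t\le T}\eta_tw_t/\sum_{t\le T}\eta_t$.*

*(b) Take $T=\lceil n^{r(1+\alpha)/\alpha}\rceil$ and $\eta_t=n^{-r}(T+1-t)/T$. Let $w_{\rm out}=w_T$.*

*In both cases $\mathbb E\,\mathcal R(w_{\rm out})\le Cn^{-r}$.*

For $\delta\in(0,1)$ we always write $k=\lceil\log(6/\delta)\rceil$.

**Corollary 2** *Let Assumptions 1–5 hold and $n\ge2k$. Apply Theorem 1(b) to $k$ disjoint blocks of $\lfloor n/(2k)\rfloor$ examples. Let $\tilde w$ be the output whose clipped predictor has the least empirical risk on the unused examples. Then $\mathcal R(\tilde w)\le C(k/n)^r$ with probability at least $1-\delta$.*

**Remark 3** The gain over (2.3) is polynomial whenever $r_q<r$. For $\alpha=1/4$, $\beta=1$ and $\zeta=1/8$, the exponent in (2.3) is $2/5$ for Lipschitz losses and $1/4$ for losses of quadratic growth, whereas $r=4/5$. When $r\le r_q$, the bound (2.3) uses the number of steps in (a). Schedule (b) uses polynomially fewer, since $1+\alpha<1/(1-\theta)$.

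### 2.2 Learning Rates with High Probability

Corollary 2 needs several runs and loses a factor $k^r$. Both drawbacks disappear under the following condition.

**Assumption 6** *There is $c_0>0$ such that $\mathbb E[\ell(a,y)\mid x]\ge c_0|a|-1/c_0$ for almost all $x$ and all $a$.*

This holds for every distribution under the least squares, Huber, pinball and $\varepsilon$-insensitive losses, and under $|a-y|^s$ for any $s\ge1$. For hinge losses it holds if both labels have conditional probability bounded away from zero.

For $\gamma>0$ and a set $I$ of indices, define
$$V_I=\gamma\,\mathrm{Id}+\sum_{i\in I}\Phi(x_i)\otimes\Phi(x_i),\qquad \Lambda(x;I)=\langle\Phi(x),V_I^{-1}\Phi(x)\rangle .$$
**Screened SGD** has two steps.

1. For $l=1,\dots,2k$, start with $Q_l=\emptyset$ and scan the indices outside $Q_1\cup\dots\cup Q_{l-1}$ in increasing order. Add $i$ to $Q_l$ whenever $\Lambda(x_i;Q_l)>1$. Let $Q=\bigcup_lQ_l$.
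2. Run (2.1) with a constant stepsize $\eta$ and with $\ell'$ truncated to $[-L,L]$. Make no update when $j_t\in Q$. Return $\bar w=T^{-1}\sum_{t\le T}w_t$.

The first step does not use the labels. With incremental Cholesky factors it takes $O(n(|Q|^2+k))$ arithmetic operations and kernel evaluations.

**Theorem 4** *Let Assumptions 2–6 hold, and suppose that*
$$\epsilon:=\max\Big\{n^{-r},\ \Big(\frac kn\Big)^{\frac1{2-\beta}},\ \Big(\frac{k^{1+2p}}{n^{1+p}}\Big)^{\frac{\alpha}{\alpha+\alpha p+p}}\Big\}\le1 .\tag{2.4}$$
*Run screened SGD with $\gamma=(n/k)^2\epsilon^{1+1/\alpha}$, $\eta=\epsilon/k$ and $T=\lceil k\epsilon^{-1-1/\alpha}\rceil$. Then $\mathcal R(\bar w)\le C\epsilon$ with probability at least $1-\delta$. In particular, with this probability,*
$$\mathcal R(\bar w)\le Cn^{-r}\quad\text{if }k\le n^\omega,\qquad \omega=\min\Big\{1-(2-\beta)r,\ \frac{p(1-r)+(1-\beta)(1-p)r}{1+2p}\Big\}>0 .$$

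**Remark 5** The condition $\epsilon\le1$ loses nothing, since $\mathcal R\le M$. We always have $\epsilon\le kn^{-r}$, so the bound improves on (2.3) at every confidence level. For $\delta=n^{-c}$ and large $n$ it contains no logarithm.

### 2.3 Lower Bounds

Fix $\alpha,\beta,\zeta$ and let $b=1$. Call a distribution *admissible* if Assumptions 1–6 hold with fixed, sufficiently generous constants that depend only on these exponents.

**Theorem 6** *Let $\ell(a,y)=|a-y|$, $\mathcal X=\mathbb N$ and $K(i,j)=i^{1-1/p}\mathbb I_{\{i=j\}}$. For every estimator $\tilde h$ and every $\delta\in[e^{-n},1/7]$, there is an admissible distribution under which, with probability at least $\delta$,*
$$\mathcal E(\tilde h)-\mathcal E(h_\rho)\ge\tfrac1{32}\max\big\{n^{-r},(\log(1/\delta)/n)^{1/(2-\beta)}\big\}.$$

Thus Theorem 1 and the first two terms of (2.4) cannot be improved under our assumptions. The next two results concern the unmodified iteration (2.1), with deterministic stepsizes and the linear kernel on $[-1,1]^2$. Let $\mathcal C_T$ be the convex hull of $w_1,\dots,w_T$. It contains the last iterate and all weighted averages.

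**Proposition 7** *Let $\ell(a,y)=|a-y|^q$ with $q\in[1,2]$. Let $\alpha<1$, $r'\in(r_q,1)$ and $c_1>0$. There is $c_2>0$ such that, for all large $n$, all $T\le n^{c_1}$ and all $1/4\ge\eta_1\ge\dots\ge\eta_T>0$, some admissible distribution satisfies*
$$\Pr\Big\{\min_{w\in\mathcal C_T}\mathcal R(w)\ge n^{-r'}/4\Big\}\ge n^{-c_2}.$$

So the growth exponent is irrelevant in expectation, but it cannot be removed from a bound for such a run that is polylogarithmic in $1/\delta$. The case $q=1$ shows that truncating derivatives without screening does not suffice.

**Proposition 8** *Let $\ell(a,y)=(a-y)_++\frac1{32}(y-a)_+$ and $n\ge16$. For all $T$ and all $1\ge\eta_1\ge\dots\ge\eta_T>0$, some admissible distribution satisfies*
$$\Pr\Big\{\min_{w\in\mathcal C_T}\mathcal R(w)\ge2^{-18}\,T^{-\alpha/(1+\alpha)}\Big\}\ge\frac12 .$$
*The same holds if every step uses a fresh example.*

Reaching $n^{-r}$ with such stepsizes therefore requires order $n^{r(1+\alpha)/\alpha}$ steps, the number in Theorem 1(b).

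## 3. Discussions

### 3.1 Related Work on General Convex Losses

The closest result is (2.3). For Lipschitz losses its exponent is that of support vector machines (Steinwart and Christmann, 2008, Chapter 7). Lin, Rosasco and Zhou (2016) obtained slower rates for the batch subgradient method. Schölpple, Liu and Steinwart (2026) recently analyzed a broad class of implicitly regularized methods, including gradient descent for smooth losses. Their assumptions again include a growth condition.

From Lei, Hu and Tang (2021) we take a uniform deviation bound and the idea of using it to control the norm of the iterates. The splitting of a comparator's loss into a clipped part and a nonnegative remainder also appears there and in Steinwart and Christmann (2008).

### 3.2 Related Work on Least Squares

For least squares, $r=2\alpha/(2\alpha+\zeta)$ and $r_2=\alpha$, and the same two cases occur in Dieuleveut and Bach (2016) and Lin and Rosasco (2017). The second case can be improved under an additional $L^\infty$ embedding condition (Steinwart, Hush and Scovel, 2009; Pillaud-Vivien, Rudi and Bach, 2018; Zhang, Li and Lin, 2023). Jun, Cutkosky and Orabona (2019) reached $n^{-r}$ in expectation without that condition, using a randomized and truncated ridge estimator. Their proof rests on an identity specific to the square loss. Theorem 1 concerns general losses and all variance exponents. We know of no published polynomial-time method with the guarantee of Theorem 4, even for least squares.

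### 3.3 Related Work on Confidence and Screening

Corollary 2 is classical confidence boosting (Schapire, 1990; see also Yuan and Li, 2022). Mourtada, Vaškevičius and Zhivotovskiy (2021) showed that truncated least squares can be optimal in expectation and yet have poor deviations. Proposition 7 is in the same spirit.

The ingredients of the screening step have precedents. Pensia, Jog and Loh (2020) filter covariates before Huber regression, under moment conditions on the design. Selecting points by a threshold on online leverage scores gives the $\ell_\infty$ coresets of Woodruff and Yasuda (2022). The determinant count is familiar from linear bandits (Abbasi-Yadkori, Pál and Szepesvári, 2011). Agarwal, Har-Peled and Yu (2008) peel off several coresets to tolerate outliers. Here the peeled sets are discarded, and they serve to bound the loss of an unknown comparator on the examples that remain.

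### 3.4 Discussions on Stepsize and Averaging

Linearly decaying stepsizes give logarithm-free bounds for the last iterate (Zamani and Glineur, 2023; Defazio et al., 2023; Liu and Zhou, 2024). Lemma 12 below is a version of the suffix-averaging argument of Shamir and Zhang (2013), Lin, Rosasco and Zhou (2016) and Orabona (2020). Vaidyan, Alacaoglu and Friedlander (2026) treat nonsmooth problems with unbounded gradients when $\sum_t\eta_t^2=O(1)$. In schedule (b) this sum grows polynomially if $\alpha<1$, so we use Assumption 1 instead.

## 4. Complexity Control and Basic Idea

In Sections 4–6 we fix $\epsilon\in[n^{-r},1]$ and put
$$\lambda=\epsilon^{1/\alpha},\qquad R=\sqrt{\epsilon/\lambda}\ge1,\qquad\psi(t)=t^{1/(2-\beta)}+t .$$
The function $\psi$ is concave and subadditive, and $\psi(1/n)\le2\epsilon$. Let
$$g_w(z)=\ell(\hat h_w(x),y)-\ell(h_\rho(x),y).$$
Then $|g_w|\le M$ and $Pg_w=\mathcal R(w)\ge0$.

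### 4.1 Basic Complexity Control

We first note that truncating derivatives amounts to changing the loss outside $[-b,b]$.

**Lemma 9** *Let Assumption 3 hold and put $\ell_L(a,y)=\inf_c\{\ell(c,y)+L|a-c|\}$. Then $\ell_L$ is convex and $L$-Lipschitz in $a$, and*
$$\ell(\hat a,y)\le\ell_L(a,y)\le\min\{\ell(a,y),\ \ell(\hat a,y)+L|a|\}.\tag{4.1}$$
*The truncation of $\ell'(a,y)$ to $[-L,L]$ is a subgradient of $\ell_L(\cdot,y)$ at $a$.*

**Proof** Convexity and the Lipschitz property are standard for this infimal convolution. The choices $c=a$ and $c=\hat a$ give the upper bound. The lower bound follows from
$$\ell(c,y)+L|a-c|\ge\ell(\hat c,y)+L|\hat a-\hat c|\ge\ell(\hat a,y).$$

If $|\ell'(a,y)|\le L$, the supporting line of $\ell(\cdot,y)$ at $a$ is an $L$-Lipschitz minorant of $\ell(\cdot,y)$. It therefore lies below $\ell_L(\cdot,y)$ and touches it at $a$. If $\ell'(a,y)>L$, then for $a'\ge a$ the infimum defining $\ell_L(a',y)$ can be restricted to $c\le a$. Hence $\ell_L(a',y)=\ell_L(a,y)+L(a'-a)$, and the right derivative at $a$ equals $L$. The remaining case is symmetric. ■

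The next result is Lemma 25 of Lei, Hu and Tang (2021), which builds on Wu, Ying and Zhou (2007). It is stated there with Assumption 1. That hypothesis can be dropped, since $\ell_L$ satisfies it and yields the same $h_\rho$ and $g_w$.

**Lemma 10** *Let Assumptions 3–5 hold, $R'\ge1$ and $s>0$. With probability at least $1-e^{-s}$, all $w$ with $\|w\|\le R'$ satisfy*
$$Pg_w\le2P_ng_w+C\Big[\big(R'^{2p}/n\big)^{\frac1{2-\beta+\beta p}}+\big(R'^{2p}/n\big)^{\frac1{1+p}}+\psi(s/n)\Big].$$

**Lemma 11** *Let Assumptions 3–5 hold. There are a constant $C_1$ and a function $Z\ge0$ of the sample such that*
$$\mathcal R(w)\le2P_ng_w+C_1\epsilon(1+\|w\|/R)+Z\qquad\text{for all }w\in\mathcal W.\tag{4.2}$$
*Moreover, $\Pr\{Z>C_1\psi(s/n)\}\le e^{-s}$ for all $s>0$, and $\mathbb EZ\le2C_1\epsilon$.*

**Proof** Since $1/n\le\epsilon^{1/r}$, (2.2) gives $R^{2p}/n\le\epsilon^{2-\beta+\beta p}$. For each $j\ge0$, apply Lemma 10 with radius $2^jR$ and with $s+j+1$ in place of $s$. The failure probabilities sum to less than $e^{-s}$.

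Because $2-\beta+\beta p\ge1+p\ge2p$, each of the first two terms in the bracket is at most $2^j\epsilon$. The third is at most $\psi(s/n)+2^{j+1}\epsilon$. For a given $w$, the least $j$ with $\|w\|\le2^jR$ satisfies $2^j\le1+2\|w\|/R$. Hence, for $C_1$ large enough,
$$Z=\sup_w\big[Pg_w-2P_ng_w-C_1\epsilon(1+\|w\|/R)\big]_+$$
has the stated tail. Comparison with an exponential variable and Jensen's inequality give $\mathbb EZ\le C_1\psi(1/n)$. ■

### 4.2 Error Decomposition

Let $u$ attain the minimum in $\mathcal D(\lambda)$, and define its *overshoot*
$$\xi(z)=\ell(h_u(x),y)-\ell(\hat h_u(x),y)\ge0 .$$
Then $\mathcal D(\lambda)=Pg_u+P\xi+\lambda\|u\|^2$ is a sum of nonnegative terms, so
$$Pg_u\le c_\alpha\epsilon,\qquad P\xi\le c_\alpha\epsilon,\qquad\|u\|^2\le c_\alpha R^2.\tag{4.3}$$
By Assumption 3, every $w$ satisfies
$$P_ng_w\le\big[\mathcal E_{\mathbf z}(h_w)-\mathcal E_{\mathbf z}(h_u)\big]+P_ng_u+P_n\xi .\tag{4.4}$$

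### 4.3 Challenge and Novelty of the Analysis

The exponent $r_q$ comes from the term $P_n\xi$. The range of $\xi$ can be of order $R^q$, so Bernstein's inequality produces a term $R^q/n$. This exceeds $\epsilon$ exactly when $\epsilon<n^{-r_q}$.

In expectation the remedy is simple. We keep $P_n\xi$ as a random quantity and bound the norm and the risk linearly in it.

At high confidence this fails, because a few examples with a large overshoot can stall SGD, and they cannot be recognized without knowing $u$. Screening avoids the need to recognize them. The values of any $h_w$ on a single layer $Q_l$, together with $\|w\|$, control its values at all retained inputs. With high probability fewer than $k$ layers carry a large overshoot, so one of the other layers bounds $h_u$ on the retained sample. The capacity condition ensures that only $O(n\epsilon)$ examples are discarded.

## 5. Analysis in Expectation

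In this section $\epsilon=n^{-r}$, and $\mathbb E_J$ denotes expectation over the indices for a fixed sample. We abbreviate $\mathcal E_{\mathbf z}(w)=\mathcal E_{\mathbf z}(h_w)$ and write (2.1) as $w_{t+1}=w_t-\eta_td_t$. By convexity, any $v$ determined by $j_1,\dots,j_{t-1}$ satisfies
$$\mathbb E_J\|w_{t+1}-v\|^2\le\mathbb E_J\|w_t-v\|^2-2\eta_t\mathbb E_J[\mathcal E_{\mathbf z}(w_t)-\mathcal E_{\mathbf z}(v)]+\eta_t^2\mathbb E_J\|d_t\|^2.\tag{5.1}$$

### 5.1 Estimation of Optimization Errors

Let $G^2=\max_{t\le T}\mathbb E_J\|d_t\|^2$. It is finite because there are finitely many index sequences.

**Lemma 12** *Let the stepsizes be positive and non-increasing. Fix $t\le T$ and put $H_s=\sum_{i=s}^t\eta_i$. For every fixed $v$,*
$$\mathbb E_J\mathcal E_{\mathbf z}(w_t)\le\mathcal E_{\mathbf z}(v)+\frac{\|v\|^2}{2H_1}+\frac{G^2}2\Big(\eta_1+\sum_{s<t}\frac{\eta_s^2}{H_{s+1}}\Big).$$

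**Proof** Put $f_i=\mathbb E_J\mathcal E_{\mathbf z}(w_i)$ and $a_s=H_s^{-1}\sum_{i=s}^t\eta_if_i$. Summing (5.1) gives
$$a_1\le\mathcal E_{\mathbf z}(v)+\|v\|^2/(2H_1)+G^2\eta_1/2 .$$
Summing it from $s$ to $t$ with $v=w_s$ gives $H_{s+1}(a_{s+1}-f_s)\le G^2\eta_sH_s/2$. Since $H_s(a_{s+1}-a_s)=\eta_s(a_{s+1}-f_s)$, we obtain $a_{s+1}-a_s\le G^2\eta_s^2/(2H_{s+1})$. Sum over $s<t$ and note that $a_t=f_t$. ■

**Lemma 13** *Under the conditions of Theorem 1, for $n$ larger than a constant and for every sample,*
$$\sum_{t\le T}\eta_t\le\frac{CR^2}\epsilon,\qquad\sum_{t\le T}\eta_t^2\mathbb E_J\|d_t\|^2\le CR^2,\qquad\mathbb E_J\mathcal E_{\mathbf z}(w_{\rm out})\le\mathcal E_{\mathbf z}(u)+C\epsilon .$$

**Proof** In both schedules $\sum_t\eta_t$ is within a constant factor of $1/\lambda=R^2/\epsilon$. This gives the first claim.

(a) Lemma 17 of Lei, Hu and Tang (2021) states that, under Assumption 1, non-increasing stepsizes $\eta_t\le1/A$ satisfy
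$$\sum_{t\le T}\eta_t^2\,\ell(h_{w_t}(x_{j_t}),y_{j_t})\le(2M+B/A)\sum_{t\le T}\eta_t^2 .$$
Hence $\sum_t\eta_t^2\|d_t\|^2\le2(AM+B)\sum_t\eta_t^2\le C$. The last claim follows by summing (5.1) with $v=u$ and using convexity and (4.3).

(b) For $s<t$ we have $\eta_{s+1}+\eta_t\ge\eta_s$, so $\sum_{i=s+1}^t\eta_i\ge(t-s)\eta_s/2$. The sum in Lemma 12 is therefore at most $\sum_{s<t}2\eta_s/(t-s)$. This is at most $2\epsilon(1+\log T)$ for every $t$, and at most $4\epsilon$ for $t=T$.

Assumption 1 and Lemma 12 with $v=0$ now give
$$G^2\le AM+B+\tfrac12AG^2\epsilon(3+2\log T).$$
For large $n$ we have $A\epsilon(3+2\log T)\le1$, and thus $G^2\le2(AM+B)$. The second claim follows from $\epsilon^2T\le2R^2$. The third is Lemma 12 with $t=T$ and $v=u$. ■

### 5.2 Estimation of Norm and Learning Rates

**Proof of Theorem 1** As $\mathcal R\le M$, we may assume that $n$ is large. Put
$$Y=1+\big((P_ng_u)_++P_n\xi+Z\big)/\epsilon .$$
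By Assumption 5, (4.3) and $1/n\le\epsilon^{2-\beta}$,
$$\mathbb E(P_ng_u)_+\le Pg_u+\sqrt{c_\beta(Pg_u)^\beta/n}\le C\epsilon .$$
Together with (4.3) and Lemma 11, this gives $\mathbb EY\le C$. Combining (4.2) and (4.4), we get for all $w$
$$0\le\mathcal R(w)\le2[\mathcal E_{\mathbf z}(w)-\mathcal E_{\mathbf z}(u)]+C\epsilon(Y+\|w\|/R).\tag{5.2}$$

Let $X=R^{-1}\max_{t\le T}(\mathbb E_J\|w_t\|^2)^{1/2}$. By (5.2),
$$-2\mathbb E_J[\mathcal E_{\mathbf z}(w_t)-\mathcal E_{\mathbf z}(u)]\le C\epsilon(Y+X).$$
Insert this in (5.1) with $v=u$, sum, and apply Lemma 13. The result is $\mathbb E_J\|w_t-u\|^2\le CR^2(Y+X)$ for all $t\le T$. Hence $X^2\le C(Y+X)$, and $X\le CY$ because $Y\ge1$.

For either output, $\mathbb E_J\|w_{\rm out}\|\le RX$. So (5.2) and Lemma 13 give $\mathbb E_J\mathcal R(w_{\rm out})\le C\epsilon Y$. Taking the expectation over the sample finishes the proof. ■

**Proof of Corollary 2** Each block has at least $n/(4k)$ examples. By Theorem 1 and Markov's inequality, each output has excess risk at most $C(k/n)^r$ with probability at least $1-1/e$. The runs are independent, so some output $w^*$ meets this bound except with probability $e^{-k}$.

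Apply Lemma A.1(a) with $s=2k$ to all $k$ outputs on the unused examples, of which there are at least $n/2$. Except with probability $2ke^{-2k}\le e^{-k}$, we obtain $\mathcal R(\tilde w)\le3\mathcal R(w^*)+C\psi(k/n)$. Finally, $\psi(k/n)\le2(k/n)^r$. ■

## 6. High-probability Analysis

We now work under the conditions of Theorem 4, with $\epsilon$ as in (2.4). Put $\tau=n\epsilon/k$. The second and third terms of (2.4), and the choice of $\gamma$, give
$$\psi(k/n)\le2\epsilon,\qquad\tau\ge1,\qquad\gamma R^2=\tau^2,\qquad(n/\gamma)^p\le\tau .\tag{6.1}$$
Indeed, the last inequality is equivalent to $\epsilon^{1+p+p/\alpha}\ge k^{1+2p}/n^{1+p}$.

### 6.1 Estimation of the Screened Set

**Lemma 14** *With probability at least $1-e^{-k}$, we have $|Q|\le Ck\tau=Cn\epsilon$.*

**Proof** Call a subsequence $I$ of the inputs *spread* if $\Lambda(x_i;\{j\in I:j<i\})>1$ for all $i\in I$. Every layer $Q_l$ is spread. Deleting points can only increase $\Lambda$, so a subsequence of a spread sequence is spread.

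Let $\mathbf K$ be the Gram matrix, $\mathbf K_I$ its submatrix on $I$, and $\mu_j$ the eigenvalues of $\mathbf K/n$. Adding an index $i$ to a set $I$ multiplies $\det(\mathrm{Id}+\mathbf K_I/\gamma)$ by $1+\Lambda(x_i;I)\ge1$. Hence every spread $I$ satisfies
$$|I|\log2\le\log\det(\mathrm{Id}+\mathbf K/\gamma)=\int_0^\infty\frac{\#\{j:\mu_j>t\}}{t+\gamma/n}\,dt .\tag{6.2}$$

In the empirical norm, the unit ball of $\mathcal W$ is an ellipsoid with semi-axes $\sqrt{\mu_j}$. Project it onto the axes with $\mu_j>t$ and compare volumes. This gives $\#\{j:\mu_j>t\}\le\log\mathcal N_2(\sqrt t/e)$. By Assumption 4 and (6.1), the expectation of the right side of (6.2) is at most
$$C\int_0^\infty\frac{t^{-p}}{t+\gamma/n}\,dt\le C(n/\gamma)^p\le C\tau .$$

Let $N$ be the largest size of a subsequence that can be partitioned into at most $2k$ spread subsequences. Then $|Q|\le N$ and $\mathbb EN\le Ck\tau$. The property defining $N$ passes to subsequences. Lemma A.1(c) therefore gives $N\le2\mathbb EN+k\le Ck\tau$ with probability at least $1-e^{-k}$. ■

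### 6.2 Estimation of the Overshoot

Let $\xi_L(z)=\ell_L(h_u(x),y)-\ell(\hat h_u(x),y)$. By (4.1),
$$0\le\xi_L(z)\le\min\{\xi(z),L|h_u(x)|\}.\tag{6.3}$$

**Lemma 15** *With probability at least $1-2e^{-k}$, we have both $|Q|\le Cn\epsilon$ and $\sum_{i\notin Q}\xi_L(z_i)\le Cn\epsilon$.*

**Proof** Put $b'=(M+1/c_0)/c_0$. Assumption 6 and $\xi\ge0$ give $\mathbb E[\xi\mid x]\ge c_0(|h_u(x)|-b')_+$. By (4.3), the independent nonnegative variables
$$\chi_i=\xi(z_i)+(|h_u(x_i)|-b')_+$$
have mean at most $C_2\epsilon$, where $C_2=c_\alpha(1+1/c_0)$. Let $\tau'=e^2C_2\tau$. Then $\sum_i\min\{\chi_i/\tau',1\}$ has mean at most $e^{-2}k$. By Lemma A.1(b), with probability at least $1-e^{-k}$,
$$\sum_{i=1}^n\min\{\chi_i,\tau'\}<k\tau' .\tag{6.4}$$
We work on the event where (6.4) and the conclusion of Lemma 14 both hold.

A layer with $\sum_{i\in Q_l}\chi_i\ge\tau'$ contributes at least $\tau'$ to the left side of (6.4). The $2k$ layers are disjoint, so more than $k$ of them satisfy $\sum_{i\in Q_l}\chi_i<\tau'$. Let $Q_l$ be the smallest of these. Then $|Q_l|\le|Q|/k\le C\tau$. Since $|h_u(x_i)|\le b'+\chi_i$, (4.3) and (6.1) give
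$$\langle u,V_{Q_l}u\rangle^{1/2}\le\sqrt\gamma\,\|u\|+b'\sqrt{|Q_l|}+\sum_{i\in Q_l}\chi_i\le C\tau .$$

Every $i\notin Q$ was scanned and rejected while $Q_l$ was built. Later additions to $Q_l$ only decrease $\Lambda$, so $\Lambda(x_i;Q_l)\le1$. By the Cauchy–Schwarz inequality,
$$|h_u(x_i)|\le\Lambda(x_i;Q_l)^{1/2}\langle u,V_{Q_l}u\rangle^{1/2}\le C\tau .$$
With (6.3), this yields $\xi_L(z_i)\le C\min\{\chi_i,\tau'\}$ for all $i\notin Q$. Summing and using (6.4) completes the proof. ■

### 6.3 Estimation of Norm and Learning Rates

**Proof of Theorem 4** Define the convex function
$$F(w)=\frac1n\sum_{i\notin Q}\big[\ell_L(h_w(x_i),y_i)-\ell(h_\rho(x_i),y_i)\big].$$
By (4.1) and $|g_w|\le M$,
$$P_ng_w\le F(w)+\frac{M|Q|}n,\qquad F(u)\le P_ng_u+\frac{M|Q|}n+\frac1n\sum_{i\notin Q}\xi_L(z_i).$$
Apply Lemma 15, Lemma 11 with $s=k$, and Lemma A.1(a) to $g_u$ with $s=k$. With probability at least $1-5e^{-k}$, the sample satisfies
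$$F(u)\le C\epsilon,\qquad0\le\mathcal R(w)\le2F(w)+C\epsilon(1+\|w\|/R)\quad\text{for all }w.\tag{6.5}$$
Fix such a sample.

Write the screened update as $w_{t+1}=w_t-\eta d_t$. Then $\|d_t\|\le\kappa L$, and by Lemma 9 the conditional mean $\bar d_t$ of $d_t$ is a subgradient of $F$ at $w_t$. The choices of $\eta$ and $T$ give
$$R^2/\epsilon\le\eta T\le2R^2/\epsilon,\qquad\eta^2Tk\le2R^2 .$$
Put $D_t=\|w_t-u\|$ and $\nu_t=\langle u-w_t,d_t-\bar d_t\rangle$. Expanding squares and using convexity, we get for all $t\le T$
$$D_{t+1}^2+2\eta\sum_{s\le t}[F(w_s)-F(u)]\le(c_\alpha+2\kappa^2L^2)R^2+2\eta\sum_{s\le t}\nu_s .\tag{6.6}$$

Let $\Gamma$ be a constant to be chosen. The martingale differences $\nu_t'=\nu_t\mathbb I_{\{D_t\le\Gamma R\}}$ are bounded by $2\kappa L\Gamma R$. By Lemma A.1(d), with probability at least $1-e^{-k}$,
$$2\eta\max_{t\le T}\sum_{s\le t}\nu_s'\le4\kappa L\Gamma R\,\eta\sqrt{2Tk}\le8\kappa L\Gamma R^2 .\tag{6.7}$$

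Suppose that (6.7) holds and that $D_s\le\Gamma R$ for all $s\le t$. For these $s$ we have $\nu_s=\nu_s'$, and (6.5) gives $F(u)-F(w_s)\le C\epsilon(1+\Gamma)$. Then (6.6) yields
$$D_{t+1}^2\le C_3(1+\Gamma)R^2,$$
where $C_3\ge c_\alpha$ does not depend on $\Gamma$. Choose $\Gamma=C_3+1$. Then $D_1\le\Gamma R$ and $C_3(1+\Gamma)\le\Gamma^2$, so induction gives $D_t\le\Gamma R$ for all $t\le T$.

Consequently $\|\bar w\|\le CR$. Also, (6.6) with $t=T$ gives
$$F(\bar w)\le F(u)+CR^2/(\eta T)\le C\epsilon .$$
By (6.5), $\mathcal R(\bar w)\le C\epsilon$. The total failure probability is at most $6e^{-k}\le\delta$.

It remains to check the last assertion. The second term of (2.4) is at most $n^{-r}$ if $k\le n^{1-(2-\beta)r}$. The third is at most $n^{-r}$ if $k^{1+2p}\le n^{1+p-r(1+p+p/\alpha)}$. By (2.2), this last exponent equals $p(1-r)+(1-\beta)(1-p)r$. ■

## 7. Conclusions

Under the standard approximation, capacity and variance conditions, one exponent governs learning with clippable convex losses, and multi-pass SGD attains it. The growth of the loss affects only the tail of the excess risk. For coercive conditional risks, screening and truncation remove this effect within a single run.

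Several questions remain. Our tuning, like that in (2.3), uses $\alpha$, $\beta$ and $\zeta$. Without Assumption 6 we obtain high confidence only through Corollary 2. We also do not know whether a polynomial-time method can avoid the third term of (2.4), which matters only when $k>n^\omega$.

## Appendix A. Concentration Inequalities

The following facts are standard; see Boucheron, Lugosi and Massart (2013). Part (a) combines Bernstein's and Young's inequalities, and (b) is Chernoff's bound. Part (c) follows from $\mathbb Ee^N\le e^{(e-1)\mathbb EN}$, which holds because configuration functions are self-bounding (their Section 3.3 and Theorem 6.12). Part (d) is the maximal Azuma–Hoeffding inequality.

**Lemma A.1**

*(a) If $|g|\le M$, $Pg\ge0$ and $Pg^2\le c_\beta(Pg)^\beta$, then $|P_ng-Pg|\le\frac12Pg+C\psi(s/n)$ with probability at least $1-2e^{-s}$.*

*(b) If $U$ is a sum of independent $[0,1]$-valued variables and $\mathbb EU\le e^{-2}k$, then $\Pr\{U\ge k\}\le e^{-k}$.*

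*(c) Consider a property of finite sequences that passes to subsequences. Let $N$ be the largest length of a subsequence of independent variables $x_1,\dots,x_n$ that has the property. Then $\Pr\{N\ge2\mathbb EN+k\}\le e^{-k}$.*

*(d) If $\nu_t$ are martingale differences with $|\nu_t|\le c$, then $\Pr\{\max_{t\le T}\sum_{s\le t}\nu_s>c\sqrt{2Tk}\}\le e^{-k}$.*

## Appendix B. Proofs of the Lower Bounds

The three losses satisfy Assumptions 1, 3 and 6 with absolute constants. To verify Assumption 2 we use $\min\{s,t\}\le s^{1-\alpha}t^\alpha$. In Propositions 7 and 8, Assumption 4 holds because the space is two-dimensional. Assumption 5 holds there because the Bayes risk is zero and the clipped loss is at most $4$. Symbols introduced below are local to each proof.

**Proof of Theorem 6** We first check Assumption 4. For a sample with frequencies $\pi_i$, the nonzero eigenvalues of the normalized Gram matrix are the nonzero numbers $\pi_ii^{1-1/p}$. Among the $j$ largest, at least $j/2$ have $i\ge j/2$, and one of those has $\pi_i\le2/j$. So the $j$-th largest is at most $(j/2)^{-1/p}$. An ellipsoid with semi-axes $O(j^{-1/\zeta})$ has entropy $O(s^{-\zeta})$ at radius $s$ (Carl and Stephani, 1990, Section 1.3). Thus Assumption 4 holds for every distribution.

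For $\epsilon\in(0,1]$, put
$$a=\epsilon^{\beta/2},\qquad\vartheta=\tfrac14\epsilon^{1-\beta/2},\qquad d=\lceil\epsilon^{-p(\beta-1+1/\alpha)}\rceil .$$
For $\sigma\in\{\pm1\}^d$, let $x$ be uniform on $\{1,\dots,d\}$. Given $x=i$, let $y=\sigma_ia$ with probability $(1+\vartheta)/2$, and $y=-\sigma_ia$ otherwise.

Then $h_\rho(i)=\sigma_ia$, and $\|h_\rho\|^2\le a^2d^{1/p}\le2^{1/p}\epsilon^{1-1/\alpha}$. The zero function has excess risk $\epsilon/4$. Therefore
$$\mathcal D(\lambda)\le\min\{\epsilon,\lambda\|h_\rho\|^2\}\le2^{\alpha/p}\lambda^\alpha .$$

A prediction at distance $t$ from $h_\rho(i)$ has conditional excess risk $\phi$ with $\max\{\vartheta t,t-2a\}\le\phi\le t$. If $t\le4a$, then $t^2\le(4a)^{2-\beta}(\phi/\vartheta)^\beta=16\phi^\beta$. If $4a<t\le2$, then $t^2\le4\phi\le8\phi^\beta$. The Lipschitz property and Jensen's inequality give Assumption 5 with $c_\beta=16$.

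Estimate $\sigma_i$ by the sign of $\tilde h(i)$, and let $W$ be the fraction of errors. The excess risk is at least $\vartheta aW=\epsilon W/4$. If two sign vectors differ in $j$ places, the Kullback–Leibler divergence between the corresponding laws of the sample is
$$\frac{nj}d\,\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le\frac{nj\epsilon^{2-\beta}}{6d}.$$
We now use two standard testing arguments (Tsybakov, 2009, Chapter 2).

First take $\epsilon=n^{-r}$ and $j=1$. By (2.2), the divergence is at most $1/6$. Pinsker's inequality and Assouad's argument give $\mathbb EW\ge1/4$ for uniformly random $\sigma$. Hence $\Pr\{W\ge1/8\}\ge1/7$ for some $\sigma$.

Next take $\epsilon=(\log(1/\delta)/n)^{1/(2-\beta)}$ and two opposite sign vectors. By the Bretagnolle–Huber inequality, one of them has $\Pr\{W\ge1/2\}\ge\delta^{1/6}/4\ge\delta$. Using the larger of the two values of $\epsilon$ proves the theorem. ■

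**Proof of Proposition 7** Put
$$\mu=n^{-r'},\qquad R=\mu^{(\alpha-1)/(2\alpha)},\qquad\pi=\mu R^{-q}T^{-\alpha/(1-\alpha)}.$$
Give mass $\mu$ to $z^A=((1/R,0),1)$, mass $\pi$ to $z^B=((1,T^{-1/2}),0)$, and the remaining mass to $((0,0),0)$. The comparators $0$, $(R,0)$ and $(R,-R\sqrt T)$ give
$$\mathcal D(\lambda)\le\min\{\mu,\lambda R^2\}+\min\{\pi R^q,2\lambda R^2T\}\le3\lambda^\alpha .$$

With probability at least $\pi/2$, the first example is $z^B$ and the sample has at most $2n\mu$ copies of $z^A$. Fix such a sample. Call a step an A-step or a B-step according to the example drawn; all other steps do nothing. Among steps of these two kinds, each is independently a B-step with probability at least $1/(3n\mu)$.

Let $J=\lceil3n\mu\log(2T)\rceil$. By a union bound, with probability at least $1/2$ there are never $J$ A-steps without an intervening B-step. Assume this event. Since $n\mu/R^q=n^{1-r'/r_q}$ tends to zero polynomially, for large $n$ we have $R\ge8$ and $3J/R\le(R/8)^{q-1}$.

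Let $v$ be the first coordinate of the iterate and $a$ its prediction at $z^B$. Let $U$ be the total movement of $v$ caused by A-steps so far. Then
$$v=\frac{a+U/T}{1+1/T}.$$
We show by induction that $|a|\le R/4$ and $|v|\le R/2$ at all times.

While $|v|\le R/2$, an A-step at time $t$ increases $a$ and $U$ by an amount in $[0,3\eta_t/R]$. Hence $U\le T$ and $|v|\le|a|+1$, so it suffices to bound $|a|$. The stepsizes do not increase, so the A-steps from time $t$ until the next B-step change $a$ by at most
$$\eta_t(R/8)^{q-1}\le R/8 .$$
This covers the period before the first B-step.

Now consider a B-step at time $t$, and note that $\eta_tq(1+1/T)\le1$. If $|a|\ge R/8$, the step reduces $|a|$ by at least $\eta_t(R/8)^{q-1}$, which offsets the A-steps that follow. If $|a|<R/8$, the step leaves $|a|$ at most $\max\{|a|,1\}\le R/8$. In both cases $|a|\le R/4$ until the next B-step.

Every $w\in\mathcal C_T$ thus predicts at most $1/2$ at $z^A$, and so $\mathcal R(w)\ge\mu/4$. This happens with probability at least $\pi/4\ge n^{-c_2}$. ■

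**Proof of Proposition 8** Put $c=2^{-10}$, $\epsilon=(c/T)^{\alpha/(1+\alpha)}$ and $s=\sqrt{c/T}$. Then $s^2=\epsilon^{1+1/\alpha}$ and $s\le\epsilon$. Let $x=(\sigma,s)$ with a uniform sign $\sigma$, and let the label be a constant $y\in[\epsilon/2,\epsilon]$. The comparators $0$ and $(0,y/s)$ give $\mathcal D(\lambda)\le\lambda^\alpha$.

Until some prediction equals $y$, the iterates lie in a finite set that does not depend on $y$. We can therefore choose $y$ so that no prediction ever equals it.

Write $w_t=(v_t,m_t/s)$, so that the prediction is $\sigma v_t+m_t$. If $\sigma_t$ is the sign drawn at time $t$, then
$$v_{t+1}=v_t+\eta_t\varphi_t\sigma_t,\qquad m_{t+1}=m_t+s^2\eta_t\varphi_t,$$
where $\varphi_t=-1$ if the prediction exceeds $y$, and $\varphi_t=1/32$ otherwise. By Chebyshev's inequality, with probability at least $3/4$ both signs have sample frequency at least $1/4$. Fix such a sample. With fresh examples this conditioning is unnecessary.

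Consider an odd $t$ with $m_t>0$. If $\eta_t<32\epsilon$, then $m_{t+2}-m_t\le2s^2\epsilon$. Suppose instead that $\eta_t\ge32\epsilon$. With conditional probability at least $1/16$, both $\sigma_t$ and $\sigma_{t+1}$ equal the sign of $v_t$, taken as $+1$ if $v_t=0$. In that event either $\varphi_t=-1$, or the next prediction is $|v_t|+\eta_t/32+m_{t+1}>y$ and $\varphi_{t+1}=-1$. In all cases,
$$\mathbb E[m_{t+2}-m_t\mid\text{past}]\le s^2\big((\eta_t-\eta_{t+1})/16+2\epsilon\big).$$
These bounds are nonnegative, and their sum over all pairs of steps is at most $s^2/16+c\epsilon$.

The centered two-step increments form a martingale of variance at most $2Ts^4$. By Kolmogorov's inequality, with probability at least $3/4$ its absolute value never exceeds $3s^2\sqrt T$. On this event, fix $t\le T$ and sum the increments from the last odd time $t_0\le t$ with $m_{t_0}\le0$. The first pair of steps and a possible unpaired final step contribute at most $3s^2/32$. Every other pair starts with $m>0$. Hence
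$$m_t\le\tfrac5{32}s^2+c\epsilon+6s^2\sqrt T\le(c+7\sqrt c)\epsilon\le\epsilon/4 .$$

Every $w\in\mathcal C_T$ therefore predicts at most $\epsilon/4$ at one of the two inputs. Thus $\mathcal R(w)\ge\epsilon/256\ge2^{-18}T^{-\alpha/(1+\alpha)}$, with probability at least $9/16$. ■
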